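# A Short Analysis of Conservative Exploration using Interleaving

Claude

*Autonomous unpublished manuscript*

## Abstract

The I-UCB algorithm of Katariya, Kveton, Wen, and Potluru learns the best basis of a matroid while keeping every action nearly as good as a default one. We give a short, self-contained proof of its guarantees, for both known and unknown baseline means. The original analysis follows each item through two exchange bijections and separates five cases. We instead add two optimality inequalities and let the terms cancel. The resulting regret bounds are at least as strong as the original ones in every term. They also show, as the authors of I-UCB expected, that unknown baseline means require no additional kind of gap.

## 1 Introduction

A recommender system can test new items safely by showing them one at a time, inside lists that otherwise consist of trusted items. Katariya et al. [1] made this idea precise for matroids. Their algorithm, I-UCB, interleaves an optimistic *decision set* with a cautious *baseline set*. Their main result is a logarithmic regret bound for each of its two variants.

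Most of the proof concerns the baseline set, which is not chosen optimistically. The analysis in [1] maps the optimal set to the decision set, and the decision set to the baseline set. It then studies the resulting triples of items, in two cases when the baseline means are known and in three more when they are not. We ask: *is it necessary to track these triples?*

We show that it is not, and make three contributions. First, we bound the regret of the baseline set by a cancellation that uses no matroid theory and covers both variants. Second, we turn this into the gap-dependent bounds of [1], with equal or smaller constants. This takes a single basis exchange when the means are known, and a self-bounding step when they are not. Finally, we remove the extra gap from the bound for unknown means.

## 2 Setting

Section 2.1 recalls the learning problem, and Section 2.2 the constraint and the exchange property. For $u\in\mathbb R^E$ and $A\subseteq E$, we write $u(A)=\sum_{e\in A}u(e)$. We abbreviate $(A\setminus\{x\})\cup\{y\}$ as $A-x+y$.

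### 2.1 Matroid Semi-Bandits

We are given a matroid of rank $K\ge1$ on a set $E$ of $L$ items. In each of $n$ steps, the agent chooses a basis. A fresh weight vector is then drawn from an unknown distribution on $[0,1]^E$ with mean $\bar w$, and the agent observes and collects the weights of the chosen items.

Let $A^*$ be the basis that maximizes $\bar w$, and let $r(A)=\bar w(A^*)-\bar w(A)$. The *expected $n$-step regret* $R(n)$ is the expected sum of $r$ over the $n$ actions. Items may have equal means, but the maximizer $A^*$ is unique. This is implicit in [1], whose bounds are false without it (Section 4.3).

### 2.2 Conservativeness and Exchanges

The agent knows a default basis $B_0$. An action $A$ is *conservative* if some bijection $\rho:A\to B_0$ satisfies

$$
\bar w(e)\ge \bar w(\rho(e))\quad\text{for at least } K-1 \text{ items } e\in A. \tag{1}
$$

This is the constraint of [1] with $\alpha=1/K$, the value used in all of their theorems.

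We need one classical fact about matroids, due to Brualdi [2]. Its short proof is in the Appendix.

**Lemma 1 (Exchange).** *Let $X$ and $Y$ be bases.*

*(a) For every $x\in X\setminus Y$, there is $y\in Y\setminus X$ such that both $X-x+y$ and $Y-y+x$ are bases.*

*(b) The sets $X\setminus Y$ and $Y\setminus X$ can be matched in pairs $(x,y)$ such that each $X-x+y$ is a basis.*

## 3 Algorithm

We analyze the algorithm of [1] without changes. It starts with one observation of every item and proceeds in rounds of $K$ steps. Let $T_{t-1}(e)$ be the number of observations of $e$ before round $t$, and let $\hat w_t(e)$ be their average. Round $t$ has three stages.

1. **Decision set.** With $c_t(e)=\sqrt{1.5\log n/T_{t-1}(e)}$, let
$$U_t=\hat w_t+c_t,\qquad L_t=\max\{\hat w_t-c_t,0\}.$$
Choose a basis $D_t$ that maximizes $U_t$.

2. **Baseline set.** Outside $B_0$, let $v_t=L_t$. On $B_0$, let $v_t=\bar w$ if these means are known (**I-UCB1**), and $v_t=U_t$ otherwise (**I-UCB2**). Choose a basis $B_t$ that maximizes $v_t$.

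3. **Interleaving.** Choose a bijection $\rho_t:B_t\to D_t$ such that every $B_t-e+\rho_t(e)$ is a basis, and play these $K$ bases.

Ties are broken arbitrarily. The bijection exists by Lemma 1(b), extended by the identity on $B_t\cap D_t$.

Round $t$ observes all of $D_t$, and also all of $B_t$ when $K\ge2$. Summing over its $K$ actions shows that its regret is

$$
r(D_t)+(K-1)\,r(B_t). \tag{2}
$$

## 4 Analysis

We treat I-UCB1 in Section 4.1 and I-UCB2 in Section 4.2, and discuss the results in Section 4.3. The theorems are numbered as in [1]. Complete proofs are in the Appendix.

The *gap* of an item $e$ is

$$
\Delta_e=\min\{\bar w(a)-\bar w(b):\ a\in A^*,\ b\notin A^*,\ \bar w(a)>\bar w(b),\ e\in\{a,b\}\}.
$$

In [1], this is $\Delta_{e,\min}$ for $e\notin A^*$ and $\Delta^*_{e,\min}$ for $e\in A^*$. We write $h(S)=\sum_{e\in S}1/\Delta_e$, with the conventions $\min\emptyset=\infty$ and $1/\infty=0$.

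### 4.1 I-UCB1: Known Baseline Means

**Theorem 1.** *With probability at least $1-2L/(Kn)$, all $n$ actions of I-UCB1 are conservative.*

**Theorem 2 (Regret of I-UCB1).** *The regret of I-UCB1 satisfies*

$$
R(n)\le (K-1)\Big(12\,h(A^*\setminus B_0)+12\,h(E\setminus A^*)\Big)\log n+12\,h(E\setminus A^*)\log n+2L .
$$

This implies Theorem 2 of [1], which has $12\,h(A^*)+24\,h(E\setminus A^*)$ in the parentheses and $O(KL\sqrt{\log n})$ in place of $2L$.

*Proof idea.* Add the nonnegative quantities $U_t(D_t)-U_t(A^*)$ and $v_t(B_t)-v_t(D_t)$ to $r(B_t)$. After cancellation, only items of $D_t\setminus(A^*\cap B_t)$ contribute positively, each by at most the width of its confidence interval. One exchange shows that the width of such an item is at least its gap.

### 4.2 I-UCB2: Unknown Baseline Means

**Theorem 3.** *With probability at least $1-2L/(Kn)$, all $n$ actions of I-UCB2 are conservative.*

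For $e\in B_0$, the bound in [1] involves a further gap $\Delta'_e$. We can use the larger of the two gaps:

$$
\Delta'_e=\min\{\bar w(a)-\bar w(e):\ a\notin B_0,\ \bar w(a)>\bar w(e)\},\qquad \Gamma_e=\max\{\Delta_e,\Delta'_e\}.
$$

**Theorem 4 (Regret of I-UCB2).** *The regret of I-UCB2 satisfies*

$$
R(n)\le (K-1)\Big(48\,h(A^*\setminus B_0)+36\,h(E\setminus A^*)+\sum_{e\in B_0\setminus A^*}\frac{24}{\Gamma_e}\Big)\log n+12\,h(E\setminus A^*)\log n+2L .
$$

This implies Theorem 4 of [1], which has $48\,h(A^*)+36\,h(E\setminus A^*)+\sum_{e\in B_0}48/\Delta'_e$ in the parentheses, followed by $24\,h(E\setminus A^*)\log n+O(KL\sqrt{\log n})$.

*Proof idea.* The same cancellation bounds $r(B_t)$ by widths of observed items. An item that is charged in $N$ rounds adds $O(\sqrt{N\log n})$ to this upper bound. It also accounts for regret of order $N$ times its gap. We subtract the second estimate from twice the first.

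### 4.3 Discussion

We make three remarks. First, since $\Gamma_e\ge\Delta_e$, both variants satisfy

$$
R(n)\le 60K\sum_{e\in E}\frac{\log n}{\Delta_e}+2L .
$$

So $\Delta'_e$ can be dropped at the cost of a constant factor. This confirms the belief expressed in [1, Section 4.3].

Second, avoiding triples also avoids a difficulty. Lemma 5(a) of [1] treats the baseline partner of an optimal item as suboptimal, which the bijections do not guarantee. If $A^*=\{1,2\}$, $D_t=\{1,3\}$, and $B_t=\{2,3\}$, then the partner of item $1$ is item $2$. In our regret proofs, every exchange is made directly with $A^*$, so it always pairs an optimal item with a suboptimal one.

Finally, uniqueness of $A^*$ is necessary. Appendix A.4 gives instances with several optimal bases where the bounds of [1] are $O(L\log n)$, but both variants have regret $\Omega(L^2\log n)$.

## 5 Related Work

The problem, the algorithm, and the original theorems are due to Katariya et al. [1], and we know of no other proof of their regret bounds. We keep their good event, the decomposition (2), the summation of widths, and the argument for conservativeness.

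Kveton et al. [3] introduced matroid bandits and analyzed the optimistic basis by exchanges. Our treatment of $D_t$ is a version of their argument, which builds on the counting of Auer et al. [4].

Our cancellation refines the familiar chain $L_t(D_t)\le L_t(B)\le\bar w(B)\le\bar w(A^*)\le U_t(D_t)$, where $B$ maximizes $L_t$. Comparing two maximizers on their symmetric difference, with gaps for optimal as well as suboptimal items, is an idea from combinatorial pure exploration [5].

Subtracting a lower bound on the regret from twice an upper bound is also a known device. It is the reverse amortization of Wang and Chen [6], and the self-bounding technique used by Zimmert et al. [7]. For matroids, lower bounds on the regret by the gaps of the chosen items appear, for example, in [8, 9]. Our inequality (6) shares each gap between a chosen item and an omitted one.

Wu et al. [10] study a cumulative conservative constraint. Takemura [11] extends interleaving bandits to the contextual setting and proves near-minimax bounds for a different algorithm.

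## 6 Conclusions

The regret bounds of I-UCB follow from one cancellation, basis exchange, and a sum of confidence widths. The matroid enters the regret analysis only when widths and regret are compared with gaps.

Two questions remain. First, we do not know whether an equally short argument gives I-UCB2 the constants of Theorem 2. Second, we do not address the lower bound asked for in [1].

## A Appendix

### A.1 Preliminaries and Conservativeness

**Proof of Lemma 1.** (a) Let $C$ be the unique circuit in $Y\cup\{x\}$. The set $C\setminus\{x\}$ spans $x$ and the set $X\setminus\{x\}$ does not. So some $y\in C\setminus\{x\}$ lies outside the span of $X\setminus\{x\}$. Then $y\in Y\setminus X$ and $X-x+y$ is a basis. So is $Y-y+x$, because it omits an element of $C$.

(b) Take a pair from (a), replace $Y$ by $Y-y+x$, and repeat with the same $X$. ∎

Let $\mathcal E$ be the *good event* that $L_t\le\bar w\le U_t$ in every round that begins within the first $n$ steps. The successive observations of an item are i.i.d., and the counts $T_{t-1}(e)$ lie in $\{1,\dots,n\}$. By Hoeffding's inequality, the interval for a given item and count fails with probability at most $2n^{-3}$. Hence, for $n\ge K$,

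$$\mathbb P(\bar{\mathcal E})\le 2L/n^2\le 2L/(Kn).$$

The bound $2L/(Kn)$ also holds for $n<K$. It is trivial for $n=1$, and otherwise there is only one round, in which $c_1>1$.

Since the total regret is at most $Kn$, the event $\bar{\mathcal E}$ contributes at most $2L$ to $R(n)$. **In Sections A.1–A.3, we work on $\mathcal E$.** We also let the last round finish, which can only add regret.

Let $\beta=6\log n$, and define the *width* $W_t(e)=2c_t(e)=\sqrt{\beta/T_{t-1}(e)}$. Both $\bar w(e)$ and $v_t(e)$ lie in the interval $[L_t(e),U_t(e)]$, whose length is at most $W_t(e)$. Moreover,

$$
v_t\le\bar w\ \text{ outside } B_0,\qquad v_t\ge\bar w\ \text{ on } B_0. \tag{3}
$$

For I-UCB1, $v_t\le\bar w$ everywhere.

**Proof of Theorems 1 and 3.** Match $B_t\setminus B_0$ with $B_0\setminus B_t$ by Lemma 1(b), with $X=B_t$. Since $B_t$ maximizes $v_t$, each pair $(x,y)$ satisfies

$$\bar w(x)\ge v_t(x)\ge v_t(y)\ge\bar w(y).$$

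Match each item of $B_t\cap B_0$ with itself. An action replaces at most one item of $B_t$. Giving the new item the partner of the removed one yields (1). ∎

### A.2 Regret of I-UCB1

**Lemma 2 (Sum of widths).** *Fix $N$ rounds in which item $e$ is observed. Its widths in these rounds sum to at most $2\sqrt{\beta N}$. If each of them is at least $\Delta_e$, they sum to at most $2\beta/\Delta_e$.*

*Proof.* The $j$-th width is at most $\sqrt{\beta/j}$, and $\sum_{j\le N}j^{-1/2}\le2\sqrt N$. If the last width is at least $\Delta_e$, then $N\le\beta/\Delta_e^2$. ∎

We charge the regret of round $t$ to three disjoint sets,

$$
F_t=D_t\setminus A^*,\qquad G_t=(D_t\cap A^*)\setminus(B_t\cup B_0),\qquad H_t=(B_t\cap B_0)\setminus(D_t\cup A^*).
$$

We drop the index $t$ when discussing a single round.

**Lemma 3 (Cancellation).** *For both variants,*

$$
r(D)\le W(F),\qquad r(B)\le W(F)+W(G)+W(H).
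$$

*For I-UCB1, the term $W(H)$ can be omitted.*

*Proof.* Since $D$ maximizes $U$, we have $\bar w(A^*\setminus D)\le U(A^*\setminus D)\le U(F)$. Subtracting $\bar w(F)$ gives the first claim.

For the second, add $U(D)-U(A^*)\ge0$ and $v(B)-v(D)\ge0$ to $r(B)$:

$$
r(B)\le(\bar w-U)(A^*)+(U-v)(D)+(v-\bar w)(B). \tag{4}
$$

Each item contributes to the right-hand side as follows.

| | in $D\cap B$ | in $D\setminus B$ | in $B\setminus D$ | in neither |
|---|---|---|---|---|
| in $A^*$ | $0$ | $\bar w-v$ | $v-U\le0$ | $\bar w-U\le0$ |
| not in $A^*$ | $U-\bar w$ | $U-v$ | $v-\bar w$ | $0$ |

Every entry is at most the width of the item. The entries $U-\bar w$ and $U-v$ come from $F$. By (3), the entry $\bar w-v$ can be positive only on $G$, and the entry $v-\bar w$ only on $H$. For I-UCB1, the latter is never positive. ∎

**Lemma 4 (Widths dominate gaps).** *For both variants, $W(e)\ge\Delta_e$ for all $e\in F$. For I-UCB1, this also holds for all $e\in G$.*

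*Proof.* Let $e\in F$. By Lemma 1(a), there is $a\in A^*\setminus D$ such that $A^*-a+e$ and $D-e+a$ are bases. Since $A^*$ uniquely maximizes $\bar w$ and $D$ maximizes $U$,

$$\bar w(e)<\bar w(a)\le U(a)\le U(e).$$

Let $e\in G$. In the same way, there is $b\in B\setminus A^*$ such that $A^*-e+b$ and $B-b+e$ are bases. For I-UCB1, this gives

$$v(e)\le v(b)\le\bar w(b)<\bar w(e).$$

In each case, the interval of $e$ contains two means that are at least $\Delta_e$ apart. ∎

The items of $F_t\subseteq D_t$ are observed in round $t$. So for both variants, Lemmas 2–4 give

$$
\sum_t r(D_t)\le\sum_t W_t(F_t)\le 2\beta\,h(E\setminus A^*)=:\Phi. \tag{5}
$$

**Proof of Theorem 2.** The items of $G_t$ are also observed in round $t$, and they lie in $A^*\setminus B_0$. The same lemmas therefore give

$$\sum_t r(B_t)\le\Phi+2\beta\,h(A^*\setminus B_0).$$

Substitute this and (5) into (2), use $2\beta=12\log n$, and add $2L$ for $\bar{\mathcal E}$. ∎

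### A.3 Regret of I-UCB2

**Proof of Theorem 4.** If $K=1$, the claim follows from (2) and (5). Let $K\ge2$, so that all items of $S_t=F_t\cup G_t\cup H_t$ are observed in round $t$. Give each item that can occur in $S_t$ a share $\delta(e)\le\Delta_e$ of its gap:

$$
\delta(e)=\begin{cases}\Delta_e/2, & e\in A^*\setminus B_0,\\ \min\{\Delta_e,\Gamma_e/2\}, & e\in B_0\setminus A^*,\\ \Delta_e, & e\notin A^*\cup B_0.\end{cases}
$$

We first show that, in every round,

$$
\delta(G\cup H)\le r(B). \tag{6}
$$

Match $A^*\setminus B\supseteq G$ with $B\setminus A^*\supseteq H$ by Lemma 1(b), with $X=A^*$. The differences $g=\bar w(a)-\bar w(b)$ of the pairs $(a,b)$ sum to $r(B)$. Each is positive because $A^*$ is the unique maximizer, so $g\ge\max\{\Delta_a,\Delta_b\}$. Thus $g$ covers the share of either item alone. If both $a\in G$ and $b\in H$, then $a\notin B_0$ and $b\in B_0$. Hence $g\ge\Gamma_b$, and both shares are at most $g/2$. This proves (6).

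Let $R_B=\sum_t r(B_t)$, and let $N(e)$ be the number of rounds with $e\in S_t$. The sums over $e$ below range over items with $N(e)>0$. Lemmas 2 and 3 give the upper bound

$$R_B\le\sum_e2\sqrt{\beta N(e)}.$$

By Lemma 4, $\delta(F_t)\le W_t(F_t)$. So (5) and (6) give the lower bound

$$R_B\ge\sum_e N(e)\,\delta(e)-\Phi.$$

Subtract the lower bound from twice the upper bound, and apply the AM–GM inequality:

$$
R_B\le\Phi+\sum_e\Big(4\sqrt{\beta N(e)}-N(e)\,\delta(e)\Big)\le\Phi+\sum_e\frac{4\beta}{\delta(e)}.
$$

On $B_0\setminus A^*$, we have $1/\delta(e)=\max\{1/\Delta_e,2/\Gamma_e\}\le1/\Delta_e+1/\Gamma_e$. Since $4\beta=24\log n$ and $\Phi=12\,h(E\setminus A^*)\log n$,

$$
R_B\le\Big(48\,h(A^*\setminus B_0)+36\,h(E\setminus A^*)+\sum_{e\in B_0\setminus A^*}\frac{24}{\Gamma_e}\Big)\log n .
$$

Substitute this and (5) into (2), and add $2L$ for $\bar{\mathcal E}$. ∎

### A.4 Several Optimal Bases

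This example is not used in the proofs above. Take the uniform matroid of rank $2$ with deterministic weights. One item has weight $1$, there are $m\ge3$ *middle* items of weight $1/2$, and $B_0$ consists of two items of weight $1/2-1/m$. For any choice of $A^*$, we have $h(E)=5m$ and $\Delta'_e=1/m$ on $B_0$. Both bounds of [1] are therefore $O(m\log n)$.

In either variant, a middle item can enter $B_t$ only if its lower confidence bound is at least $1/2-1/m$. This requires at least $M=1.5\,m^2\log n$ observations. Until some middle item has that many, middle items are observed only through $D_t$, at most twice per round in total. Among them, $D_t$ prefers the least observed, so their counts differ by at most one.

If $n\ge mM$, this phase lasts at least $m(M-2)/2$ rounds, each with $r(B_t)\ge1/m$. For $n=m^4$ and large $m$, the regret is thus at least $(M-2)/2=\Omega(m^2\log n)$, while $L=m+3$.
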